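# SOURCE LOCALIZATION IN DENSE DIFFUSION NETWORKS WITH INFLATED DISKS: CRITICAL AND RATE-OPTIMAL SCHEDULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the accuracy of the diffusion algorithm that locates an acoustic source by projections onto growing disks. There are $n\to\infty$ random sensors in $\mathbb R^M$, the signal decays with exponent $\alpha$, and the noise is Gaussian. The spectral gap of the network is bounded below, and disks are shared among boundedly many nodes. A nondecreasing unbounded inflation schedule $e[i]$ is consistent from every bounded initialization and every starting index if and only if $\sum_i e[i]^{-M/\alpha}=\infty$. Under the inverse-square law, linear inflation is therefore critical in the plane and can be inconsistent in space. In the plane, with exact averaging, we find a phase transition in the inflation speed and a log-stable limit law for fast inflation. Finally, dividing the linear schedule by each node's own reading gives planar error $O_P(n^{-3/2})$, which is the minimax order.

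**Index Terms**— distributed algorithms, projection methods, position measurement, consistency

## 1. INTRODUCTION

A sensor that measures the energy of an acoustic source confines the source to a disk, and a network can search for a common point of these disks by projections [1]. With noise, the disks need not intersect. Cavalcante, Yamada, and Mulgrew [2] address this by subtracting an *inflation parameter* $e[i]$ from every reading at iteration $i$ of their diffusion algorithm, with $e[i]=i/10$ in their experiment. The nodes then reach consensus, and the limit is expected to be near the source. However, inflation also removes information, and every disk eventually becomes the whole space. We ask how fast the disks may grow if a dense network is to find the source.

Existing convergence theorems [2–4] concern agreement and feasibility in a fixed network, not the statistical error of the limit. Dilated projections [5] search for the smallest dilation that gives an intersection, whereas the disks of [2] keep growing. On the statistical side, centralized estimators with error $O_P(n^{-1/2})$ are known for log-normal noise and sensors separated from the source [6]. Cramér–Rao-type bounds are available for random deployments [7], and the importance of the closest sensors has been observed numerically [8]. We know of no earlier consistency theorem or error rate for the inflation scheme.

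The table summarizes our results for the inverse-square law, under the assumptions of Sect. 3.1. The lower bounds marked † require a late starting index and an initial mean away from the source (Definition 1).

| Dimension | Schedule | Final error |
|---|---|---|
| 2 | $\epsilon i^a$, $0<a<1$ | $O_P(n^{a-3/2})$, sharp† |
| 2 | $\epsilon i$, exact averaging | order $n^{-\kappa}$ if $\kappa<1/2$, from all but at most one common initial point; $O_P(n^{-1/2})$, sharp†, if $\kappa>1/2$ |
| 2 | $\epsilon i^a$, $a>1$ | does not vanish† |
| 3 | $\epsilon i$ | does not vanish† |
| 2 | $\epsilon i/y_k$ (proposed) | $O_P(n^{-3/2})$, optimal |
| 3 | $\epsilon i/y_k^{3/2}$ (proposed) | $O_P(n^{-1})$, optimal |

Here $y_k$ is the reading of node $k$, and $\kappa$ is an explicit multiple of $1/\epsilon$. The divergence criterion behind the table resembles Hajek's criterion for simulated annealing [9]. Rates faster than $n^{-1/2}$ are a classical feature of singular models [10]. Our contribution on this point is that diffusion attains the optimal rate without ranking the sensors and without knowing $n$ or the noise level.

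## 2. BASIC TOOLS AND NOTATION

For a nonempty closed convex set $C$, let $P_C$ be the projection onto $C$ and $d(\cdot,C)$ the distance to $C$. The projection is nonexpansive and monotone, and $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$. Taking $z=P_C0$ gives

$$\|P_Cx\|^2\le\|x\|^2-d^2(x,C)+2d(x,C)d(0,C)\le\|x\|^2-\tfrac12d^2(x,C)+2d^2(0,C).\tag{1}$$

Let $J$ be the matrix that replaces each of $N$ stacked vectors by their mean. As in [2, Lemma 1], a *consensus matrix* has the form $J+X$, where $JX=XJ=0$ and $\|X\|_2<1$.

We write $Y_n=O_P(t_n)$ if $Y_n/t_n$ is bounded in probability, and $Y_n=\Omega_P(t_n)$ if $t_n/Y_n$ is. The closed ball of radius $t$ about the origin is $\mathcal B(t)$.

The *Landau variable* $L$ is the totally skewed 1-stable variable with $\mathbb E\exp(-tL)=t^t$ for $t>0$. We use the following case of the stable limit theorem [11, Sect. XVII.5]. If $\tau_k\ge0$ are i.i.d. and $\Pr(\tau_1>t)=c_*/t+O(t^{-3/2})$ with $c_*>0$, then, in distribution,

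$$\frac1{c_*n}\sum_{k\le n}\tau_k-\log n\ \Rightarrow\ L+\text{const}.\tag{2}$$

## 3. COMMON INFLATION SCHEDULES

### 3.1. Problem formulation

The positions $r_1,\dots,r_n\in\mathbb R^M$ ($M\ge2$) are i.i.d. Their density $f$ is bounded, has bounded support, and is bounded away from zero near the source $h^\star$. The readings are

$$y_k=A\|r_k-h^\star\|^{-\alpha}+v_k,$$

where $A,\alpha>0$ are known. The $v_k$ are i.i.d. zero-mean Gaussian variables with variance $\sigma^2>0$, independent of the positions. As in [2], the node set is $\mathcal N:=\{k\mid y_k\ge y_{\min}\}$ for a threshold $y_{\min}>0$. Put

$$N:=|\mathcal N|,\qquad\theta:=\Pr(y_1\ge y_{\min}),\qquad q:=\frac M\alpha,\qquad p:=\frac M{\alpha+1}.$$

The case studied in [2] is $M=\alpha=2$, where $q=1$ and $p=2/3$.

Let $e_k[i]\ge0$ tend to infinity with $i$. If $y_k>e_k[i]$, node $k$ is *active*, and $C_k[i]$ is the ball with center $r_k$ and radius

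$$R_k[i]:=\big(A/(y_k-e_k[i])\big)^{1/\alpha}.$$

Otherwise, $C_k[i]:=\mathbb R^M$. The schedule is *common* if $e_k[i]=e[i]$ for a deterministic sequence that does not depend on $k$ or $n$.

**Algorithm 1** ([2]) *For $i=i_0,i_0+1,\dots$, compute*

$$h_k'[i]=T_k[i](h_k[i]),\qquad T_k[i]:=(1-\mu_k[i])I+\mu_k[i]\sum_{l\in\mathcal N_k}\omega_{l,k}P_{C_l[i]},$$

*and obtain the stacked estimates $h_k[i+1]$ by multiplying the stacked $h_k'[i]$ by a consensus matrix $J+X[i]$.*

Here $\mathcal N_k\subseteq\mathcal N$ contains $k$ and indexes the disks used by node $k$. The weights $\omega_{l,k}$ are non-negative and sum to one over $l$. The following assumptions hold throughout, with constants independent of $n$.

- **(A1)** $0<\mu_-\le\mu_k[i]\le1$.
- **(A2)** $\|X[i]\|_2\le1-\lambda$ for some $\lambda\in(0,1]$.
- **(A3)** Each node uses at most $\Delta$ disks, each disk is used by at most $\Delta$ nodes, and $\omega_{k,k}\ge y_k/(\Delta\max_{l\in\mathcal N_k}y_l)$.
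- **(A4)** The index $i_0\ge0$ is fixed, and the initial estimates lie in a fixed bounded set.

Assumption (A2) is the hypothesis of [2, Theorem 1(c)], made uniform in $n$. On graphs of bounded degree, (A3) covers uniform weights and weights proportional to the readings. The step sizes, matrices, weights, and initial estimates may all depend on the data.

Eventually no node is active, so all estimates converge to a common limit $\widehat h$. The algorithm is *consistent* if $\widehat h\to h^\star$ in probability as $n\to\infty$. Let $\bar h[i]$ be the mean of the $h_k[i]$. Lower bounds must exclude runs that find the source by luck or by symmetry, and we do this as follows.

**Definition 1** *A statement holds* for late biased starts *if, for every $\rho>0$, there is an index $i_*$ independent of $n$ such that the statement holds whenever $i_0\ge i_*$ and $\|\bar h[i_0]-h^\star\|\ge\rho$.*

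### 3.2. One-step bounds

In the lemmas and proofs we take $h^\star=0$ and write $s_k:=\|r_k\|$. Define

$$S[i]:=\frac1N\sum_{k\in\mathcal N}\|h_k[i]-h^\star\|^2,\qquad V[i]:=\frac1N\sum_{k\in\mathcal N}\|h_k[i]-\bar h[i]\|^2,$$

so that $S=\|\bar h\|^2+V$. We also need

$$b_k[i]:=d(0,C_k[i]),\qquad\beta[i]:=\frac1n\sum_{k\in\mathcal N}b_k[i]^2,\qquad\xi[i]:=\frac1n\#\{\text{active nodes}\}.$$

Note that $b_k\le s_k$, and that $b_k=0$ unless node $k$ is active and $v_k>e_k[i]$. The central quantity is

$$g(x,e):=\min\{e^{-q},(\sqrt x/e)^p\}.$$

It gives the order of the fraction of disks that exclude a point at distance $\sqrt x$ from the source when the inflation is $e$.

Constants $c,C>0$, with or without numerical subscripts, depend only on the model and on the bounds in (A1)–(A4). They do not depend on the schedule or on $i_0$. Fix $s_0>0$ so small that $f$ is bounded below on $\mathcal B(s_0)$ and

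$$As_0^{-\alpha}\ge\max\{2,y_{\min}\},\qquad2^{1+1/\alpha}s_0^{\alpha+1}/A\le1/8.\tag{3}$$

**Lemma 1** (Properties of typical deployments) *For every $\eta>0$ there is $K\ge1$ such that, for large $n$, the following hold on an event $\mathcal G$ of probability at least $1-\eta$.*

1. *$N\ge cn$, and $\#\{k\mid v_k>t\}\le2n\exp(-t^2/4\sigma^2)$ for all $t\ge0$.*
2. *$\#\{k\mid s_k\le s\}\le C(ns^M+K)$ for all $s>0$, and $n\min_ks_k^M\ge1/K$.*
3. *For every unit vector $u$ and every $\gamma\in[C_0K/n,1]$, at least $cn\gamma$ nodes satisfy*
$$s_k\le s_0\gamma^{1/M},\qquad v_k\ge0,\qquad\langle r_k,u\rangle\le-s_k/2,\qquad\omega_{k,k}\ge c.$$

*Proof.* Item 1 follows from the law of large numbers, because $\theta>0$ and $\mathbb E\exp(v_1^2/4\sigma^2)=\sqrt2$.

Choose finitely many cones of half-angle $\pi/6$ such that every cone of half-angle $\pi/3$ contains one of them. Define $t_j$ by $nt_j^M=2^jK$ for $j\ge0$. The number of sensors in $\mathcal B(t_j)$ is binomial with mean at most $C2^jK$. If $t_j\le s_0$, the number of these that lie in a given cone and have $v_k\ge0$ is binomial with mean at least $c2^jK$. By Chebyshev's inequality, all these counts obey their bounds up to a factor two, except with probability $\sum_jC/(2^jK)$. Moreover, $\Pr(n\min_ks_k^M<1/K)\le C/K$. For large $K$, monotonicity in the radius gives item 2, and item 3 without its last condition.

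Put $s:=s_0\gamma^{1/M}$. The sensors just found have $y_k\ge As^{-\alpha}\ge y_{\min}$, so they are nodes. Suppose that one of them has $\omega_{k,k}<1/(2H\Delta)$. By (A3), it uses a disk $l$ with $y_l>2HAs^{-\alpha}$, and then $s_l<H^{-1/\alpha}s$ or $v_l>HAs^{-\alpha}$. By items 1 and 2, there are at most $C(H^{-q}ns^M+K)$ such disks, each used by at most $\Delta$ nodes. For large constants $H$ and $C_0$, this excludes at most half of the nodes found. ∎

**Lemma 2** (Descent) *On $\mathcal G$, we have $S[i+1]\le S[i]+C\beta[i]$. Suppose in addition that $e\ge1$, that $C_0K/n\le\gamma\le g(S[i],e)$, and that $e_k[i]\le e$ for every node with $y_k\ge\gamma^{-1/q}$. Then, with $c_1\in(0,1]$,*

$$S[i+1]\le(1-c_1\gamma)S[i]+C\beta[i].\tag{4}$$

*Proof.* We omit the index $i$. Let $G:=N^{-1}\sum_{k,l}\omega_{l,k}d^2(h_k,C_l)$, and let $S',V'$ be the values of $S,V$ for the vectors $h_k'$. Convexity and (1) give $S'\le S-\mu_-G/2+C\beta$, and (A2) gives $S[i+1]\le S'-\lambda V'$. Since $N^{-1}\sum_k\|h_k'-h_k\|^2\le G$, we have $V\le2V'+2G$. Hence

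$$S[i+1]\le S-c(G+V)+C\beta.\tag{5}$$

This proves the first claim. Since $\gamma\le1$, it also proves (4) when $V\ge S/2$.

Otherwise, $\delta:=\|\bar h\|\ge\sqrt{S/2}$. Take a node from Lemma 1(3) with $u=\bar h/\delta$. By (3), it has $y_k\ge\gamma^{-1/q}$ and $es_k^\alpha/A\le1/2$. On $[0,1/2]$ we have $(1-x)^{-1/\alpha}\le1+2^{1+1/\alpha}x$, so

$$R_k\le s_k(1-es_k^\alpha/A)^{-1/\alpha}\le s_k+e\gamma^{1/p}/8\le s_k+\delta/4.\tag{6}$$

On the other hand,

$$\|\bar h-r_k\|\ge\langle\bar h-r_k,-r_k/s_k\rangle\ge s_k+\delta/2.\tag{7}$$

Thus $\delta^2/16\le d^2(\bar h,C_k)\le2d^2(h_k,C_k)+2\|h_k-\bar h\|^2$. Summing over these nodes gives $\gamma S\le C(G+V)$, and (4) follows from (5). ∎

For a common schedule, put $\nu[i]:=\exp(-e[i]^2/16\sigma^2)$. On $\mathcal G$,

$$\beta[i]\le C\min\{\xi[i],\nu[i]\},\qquad\beta[i]=0\ \text{ if }\ 2n\nu[i]<1.\tag{8}$$

The next lemma reverses (4) for the quantity $Z[i]:=\|\bar h[i]\|^2-V[i]/\lambda$, which satisfies $Z\le S$.

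**Lemma 3** (Persistence of the error) *Consider a common nondecreasing schedule with $e[i_0]\ge C$, and let $n\ge CK$. On $\mathcal G$, we have $\xi[i]\le C(e[i]^{-q}+K/n)$ and the following properties.*

1. *If $Z[i]>0$, then $Z[i+1]\ge(1-\varphi[i])Z[i]-C\beta[i]$, where*
$$0\le\varphi[i]\le C_1\min\{\xi[i],\ g(Z[i],e[i])+K/n+\nu[i]\}.$$
*Moreover, $\varphi[i]=0$ if $g(Z[i],e[i])+\nu[i]\le c/(Kn)$.*
2. *For every $\rho>0$ there are $m_\rho$ and $C_\rho$ such that $Z[i_0+m_\rho]\ge\rho^2/8$ whenever $\|\bar h[i_0]\|\ge\rho$ and $\min\{e[i_0],n/K\}\ge C_\rho$.*

*Proof.* Let $n\phi(t)$ be the number of nodes with $C_l\not\supseteq\mathcal B(t)$, so that $\phi(\infty)=\xi$. An active node with $v_l\le e/2$ has $s_l^\alpha<2A/e$ and

$$R_l\ge s_l\big(1-es_l^\alpha/(2A)\big)^{-1/\alpha}\ge s_l+es_l^{\alpha+1}/(2\alpha A).$$

Therefore, each node counted in $\phi(3\sqrt x)$ has $v_l>e/2$ or $s_l^M\le Cg(x,e)$. By Lemma 1,

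$$\phi(3\sqrt x)\le C\big(g(x,e)+K/n+\nu\big)\qquad(0<x\le\infty),\tag{9}$$

and the left side vanishes if $g(x,e)+\nu\le c/(Kn)$. The case $x=\infty$ gives the bound on $\xi$.

*Item 1.* Put $\delta:=\|\bar h\|>0$ and $t_k:=\|h_k-\bar h\|$. The point $h_k$ is within $\max\{t_k-\delta,0\}\le t_k^2/(4\delta)$ of $\mathcal B(2\delta)$. Every point of this ball is within $2\delta+b_l$ of $C_l$, and it belongs to $C_l$ unless $l$ is counted in $\phi(2\delta)$. The consensus step preserves the mean, so

$$\|\bar h[i+1]-\bar h\|\le\frac V{4\delta}+\frac Cn\sum_{l\text{ counted}}(2\delta+b_l).$$

With $F:=\phi(2\delta)\delta^2+\beta$, it follows that $\|\bar h[i+1]\|^2\ge\delta^2-V/2-CF$.

Each $T_k$ is nonexpansive, and $N^{-1}\sum_k\|T_k\bar h-\bar h\|^2\le CF$. Hence $\sqrt{V[i+1]}\le(1-\lambda)\sqrt V+\sqrt{CF}$, and convexity of the square gives

$$V[i+1]\le(1-\lambda)V+CF.\tag{10}$$

Together these bounds yield $Z[i+1]\ge Z+V/2-CF$. If $\delta^2\le2Z$, then $F\le2\phi(3\sqrt Z)Z+\beta$. Otherwise $\delta^2<2V/\lambda$, and $C\phi(2\delta)\delta^2\le V/2$ because $\xi$ is small. In both cases we can take $\varphi=C\phi(3\sqrt Z)$ and apply (9).

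*Item 2.* By (A4), we can choose $m_\rho$ with $(1-\lambda)^{m_\rho}V[i_0]\le\lambda\rho^2/16$. Put $\xi_0:=\xi[i_0]\ge\xi[i]$, which is as small as we wish when $C_\rho$ is large. During the first $m_\rho$ steps, Lemma 2 and (8) give $S\le C$. By the Cauchy–Schwarz inequality, each of these steps moves the mean by at most

$$\frac1N\sum_k\sum_{l\text{ active}}\omega_{l,k}(\|h_k\|+b_l)\le C\sqrt{\xi_0}.$$

Inequality (10) does not require $Z>0$, and here $F\le C\xi_0$. For small $\xi_0$, we conclude that $\|\bar h\|\ge\rho/2$ and $V\le\lambda\rho^2/8$ at time $i_0+m_\rho$. ∎

### 3.3. Consistency and rates

**Theorem 1** (Common schedules) *Assume (A1)–(A4), and let $e[i]$ be a common, nondecreasing, unbounded schedule. Put $\Sigma:=\sum_{i:\,e[i]\ge1}e[i]^{-q}$.*

*(a) (Consistency) If $\Sigma=\infty$, then Algorithm 1 is consistent.*

*(b) (Inconsistency) If $\Sigma<\infty$, then $\Pr(\|\widehat h-h^\star\|\ge\rho/4)\to1$ for late biased starts.*

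*(c) (Subcritical growth) If $e[i]=\epsilon i^a$ with $\epsilon>0$ and $0<a<1/q$, then $\|\widehat h-h^\star\|=O_P(n^{a-1/p})$. For late biased starts, the error is also $\Omega_P(n^{a-1/p})$.*

*(d) (Critical growth) Let $e[i]=\epsilon i^{1/q}$ with $\epsilon>0$. There are $c_\pm>0$, independent of $\epsilon$, such that the exponents $\kappa_\pm:=\min\{1/M,c_\pm\epsilon^{-q}\}$ have the following property. The error is $O_P(n^{-\kappa_-})$, and for late biased starts it is $\Omega_P(n^{-\kappa_+})$.*

*Proof.* We work on $\mathcal G$ with $n$ large. Both $S[i]$ and $Z[i]$ tend to $\|\widehat h\|^2$. Constants $c_K,C_K$ may depend on everything except $n$, $i$, and the data. No threshold imposed on $i_0$ will depend on $K$.

*(a)* Fix $x\in(0,1)$. Since $q>p$, there is $i_1\ge i_0$ such that $e[i]\ge1$ and $g(x,e[i])=e[i]^{-q}$ for $i\ge i_1$. By (8), we may also assume that the term $C\beta[i]$ in Lemma 2 is at most $c_1xe[i]^{-q}/2$. As long as $e[i]^{-q}\ge C_0K/n$, Lemma 2 gives

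$$S[i+1]\le\max\{S[i]-c_1xe[i]^{-q}/2,\ 2x\}.$$

The value $S[i_1]$ is bounded uniformly in $n$, and the sum of $e[i]^{-q}$ over this range tends to infinity with $n$. Thus $S\le2x$ at the end of the range. Afterwards, $\beta=0$ by (8), so $S$ does not increase. Since $x$ and $\eta$ are arbitrary, (a) follows.

*(b)* The sum $\sum_{i\ge i_0}\xi[i]$ is an average of $n$ i.i.d. variables whose mean is at most

$$\sum_{i\ge i_0}\Pr(y_1>e[i])\le C\sum_{i\ge i_0}e[i]^{-q}.$$

For large $i_0$, the sum is therefore below any prescribed constant with probability tending to one. While $Z>0$, Lemma 3(1) and (8) give $1+Z[i+1]\ge(1-C\xi[i])(1+Z[i])$. Starting from Lemma 3(2), induction gives $Z[i]\ge\rho^2/16$ for all $i\ge i_0+m_\rho$.

*Upper bounds in (c) and (d).* In (c), put $b:=1/p-a$. In (d), put $a:=1/q$, $c_-:=c_1/3$, and $b:=\kappa_-$. Since $1/p=1/q+1/M$, both cases have $p(a+b)\le1$.

Let $\gamma_i:=3b/(c_1i)$ and $x_i:=Hi^{-2b}$. There is $i_1\ge i_0$ such that, for all large $H$ and all $i\ge i_1$,

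$$e[i]\ge1,\qquad g(x_i/2,e[i])\ge\gamma_i,\qquad3b/i\le1/2,\qquad C\beta[i]\le bx_i/i.$$

Take $H$ so large that $S[i_1]\le x_{i_1}$. Suppose that $S[i]\le x_i$ and $\gamma_i\ge C_0K/n$. Either $S[i]\le x_i/2$ or (4) applies, and in both cases

$$S[i+1]\le(1-3b/i)x_i+bx_i/i\le x_{i+1}.$$

Once $\gamma_i<C_0K/n$, we have $\beta[i]=0$. Consequently,

$$S[i]\le C_K\min\{i,n\}^{-2b}\qquad(i\ge i_1).\tag{11}$$

*Lower bounds in (c) and (d).* Keep $b=1/p-a$ in (c). In (d), put $c_+:=2C_1$ and $b:=\kappa_+$. Let $z_i:=\zeta i^{-2b}$. For small $\zeta\in(0,1]$,

$$C_1g(2z_i,e[i])\le b/(2i).$$

Indeed, we use the second entry of $g$ if $b=1/p-a$, and the first entry otherwise. For large $i_0$, Lemma 3 gives $\varphi\le1/4$, and $Z[i]\ge z_i$ at $i=i_0+m_\rho$.

We propagate this bound up to $n_1:=\lfloor bn/(4C_1K)\rfloor$, using that $i_0$ is large and that $\nu[i]$ decays faster than every power. If $Z[i]\ge2z_i$, then $Z[i+1]\ge\frac32z_i-C\nu[i]\ge z_{i+1}$. If $z_i\le Z[i]<2z_i$, then

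$$Z[i+1]\ge\Big(1-\frac{3b}{4i}\Big)z_i-C\nu[i]\ge\Big(1-\frac bi\Big)z_i\ge z_{i+1}.$$

Thus $Z[n_1]\ge c_Kn^{-2b}$. For $i\ge n_1$, we have $\beta[i]=0$, $\nu[i]=o(1/n)$, and

$$g(Z[i],e[i])\le C_Kn^{-1}(n/i)^{ap}.$$

In (c), this follows from $Z\le S$ and (11). In (d), it follows from $g\le\epsilon^{-q}/i$ and $ap<1$. Hence $\varphi[i]\le C_K/n$ for $i\ge n_1$, and $\varphi[i]=0$ for $i\ge C_Kn$. We conclude that

$$\|\widehat h\|^2\ge(1-C_K/n)^{C_Kn}Z[n_1]\ge c_Kn^{-2b}.\qquad∎$$

**Remark 1** Let $M=\alpha=2$ and $e[i]=\epsilon i$. With high probability, all disks contain the source at a time of order $\sqrt{\log n}$. By (6) and (7) with $\gamma=C_0K/n$, their intersection then lies within $O_P(n^{-3/2}\sqrt{\log n})$ of the source. Yet Theorem 1(d) gives error $\Omega_P(n^{-1/2})$ for late biased starts. In such runs, the limit is far outside the first nonempty intersection.

## 4. THE LINEAR SCHEDULE AND A PROPOSED MODIFICATION

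In this section, constants may also depend on $\epsilon$ and $i_0$.

### 4.1. Exact exponent of the linear schedule in the plane

When the consensus step is exact, the exponent in Theorem 1(d) can be identified.

**Theorem 2** (Phase transition) *Let $M=\alpha=2$, and let $f$ be Lipschitz near $h^\star$. Take $e[i]=\epsilon i$, $X[i]=0$, $\mathcal N_k=\{k\}$, and $\mu_k[i]=\mu\in(0,1)$. Let all nodes start from a fixed point $h_0$ at any index $i_0\ge0$. Define*

$$\kappa:=\frac{\pi\mu Af(h^\star)}{\theta\epsilon}.$$

*(a) (Fast inflation) If $\kappa<1/2$, then*

$$n^\kappa(\widehat h-h^\star)\Rightarrow\exp(-\kappa L)\,w(h_0),$$

*where $L$ is the Landau variable. The vector $w(h_0)$ is deterministic and vanishes for at most one $h_0$.*

*(b) (Slow inflation) If $\kappa>1/2$, then $\|\widehat h-h^\star\|=O_P(n^{-1/2})$. For late biased starts, the error is also $\Omega_P(n^{-1/2})$.*

*Proof.* All nodes hold the same estimate $h[i]$. With $\mu_n:=\mu n/N=\mu/\theta+O_P(n^{-1/2})$,

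$$h[i+1]=(1-\mu_n\xi[i])h[i]+\mu_nu[i],\qquad u[i]:=\frac1n\sum_{k\text{ active}}P_{C_k[i]}h[i].\tag{12}$$

Note that $\mu_n\xi[i]\le\mu<1$. Setting $\Pi_i:=\prod_{i_0\le j<i}(1-\mu_n\xi[j])$, we get

$$\frac{h[i]}{\Pi_i}=h_0+\mu_n\sum_{i_0\le j<i}\frac{u[j]}{\Pi_{j+1}}.\tag{13}$$

*The product.* We have $\Pr(As_1^{-2}>t)=\pi Af(0)/t+O(t^{-3/2})$, and adding Gaussian noise preserves this expansion. With $c_*:=\pi Af(0)/\epsilon$, it follows that

$$\theta_j:=\mathbb E\xi[j]=c_*/j+O(j^{-3/2}),\qquad\operatorname{Var}\xi[j]\le\frac C{n(1+j)}.$$

Hence $\sum_{j\le n}\mathbb E|\xi[j]-\theta_j|\le C$. For $H\ge2$, no node is active from time $Hn$ on, except with probability $C/H$. Since $\mathbb E\sum_{n<j<Hn}\xi[j]\le C\log H$, we obtain $\sum_{j>n}\xi[j]=O_P(1)$.

Write $-\log(1-x)=x+\chi(x)$, where $0\le\chi(x)\le Cx^2$ on $[0,\mu]$. Termwise convergence and the bound

$$\mathbb E\sum_{\ell\le j<Hn}\xi[j]^2\le C/\ell+C\log(Hn)/n$$

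show that $\sum_j\chi(\mu_n\xi[j])$ converges in probability to the finite constant $\sum_j\chi(\mu\theta_j/\theta)$. Since $\kappa=\mu c_*/\theta$, these estimates give

$$\sup_{i>i_0}\big|\log\Pi_i+\kappa\log\min\{i,n\}\big|=O_P(1).\tag{14}$$

Let $\tau_k$ be the number of iterations in which sensor $k$ is an active node. Then $\sum_j\xi[j]=n^{-1}\sum_k\tau_k$ and $\Pr(\tau_k>t)=\theta_{i_0+\lfloor t\rfloor}$. By (2), there is a constant $c'>0$ with

$$n^\kappa\Pi_\infty\Rightarrow c'\exp(-\kappa L).\tag{15}$$

*The sum.* We have $\|u[j]\|\le U_j:=n^{-1}\sum_{k\text{ active}}(s_k+R_k[j])$. Condition on $v_k$, and put $t:=\epsilon j-v_k$. For $t>0$, the mean contribution of sensor $k$ to $nU_j$ is at most

$$C\int_0^{\sqrt{A/t}}\Big(s+\frac s{\sqrt{1-ts^2/A}}\Big)s\,ds\le Ct^{-3/2}.$$

For $t$ below a small positive constant, the bounded support of $f$ gives $R_k\le2s_k\le C$. Averaging over $v_k$ yields $\mathbb EU_j\le C(1+j)^{-3/2}$.

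By (14), the terms of (13) with $j\ge\ell$ have total norm at most

$$O_P(1)\sum_{j\ge\ell}\min\{j+1,n\}^\kappa U_j,\tag{16}$$

where the first factor does not depend on $\ell$.

If $\kappa>1/2$, the sum in (16) has mean at most $Cn^{\kappa-1/2}$. Since $\Pi_\infty=O_P(n^{-\kappa})$, the upper bound in (b) follows. The lower bound is contained in Theorem 1(d).

If $\kappa<1/2$, that sum has mean at most $C(1+\ell)^{\kappa-1/2}$, uniformly in $n$. For fixed $\ell$, induction with the law of large numbers and the nonexpansiveness of projections shows that $h[\ell]/\Pi_\ell$ converges in probability to a constant vector. By the uniform tail bound, these vectors form a Cauchy sequence, and $\widehat h/\Pi_\infty$ converges in probability to their limit $\widetilde w(h_0)$. Together with (15), this gives the limit in (a) with $w=c'\widetilde w$.

Finally, consider two runs $h,\widetilde h$ on the same data. Monotonicity of the projections in (12) gives

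$$\|h[i+1]-\widetilde h[i+1]\|\ge(1-\mu_n\xi[i])\|h[i]-\widetilde h[i]\|.\tag{17}$$

Hence $\|\widetilde w(h_0)-\widetilde w(\widetilde h_0)\|\ge\|h_0-\widetilde h_0\|$, so $w$ has at most one zero. ∎

**Remark 2** For the network of Theorem 2, inconsistency does not require a late start. Inequality (17) holds for all $M$, $\alpha$, and schedules. If $\Sigma<\infty$, then $\sum_j\xi[j]=O_P(1)$, so $\Pi_\infty=\Omega_P(1)$. At most one initial point $h_0$ can then give a consistent estimate. This applies to linear inflation with $M=3$ and $\alpha=2$.

### 4.2. Proposed schedule

The disks of the loudest sensors carry most of the information, and a common schedule inflates them far more than the noise requires. We therefore let each node divide its inflation by a power of its own reading.

**Theorem 3** (Reading-normalized inflation) *Assume (A1)–(A4), fix any $\epsilon>0$, and use*

$$e_k[i]=\epsilon\,i/y_k^{\,q}.$$

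*(a) (Rate) For every deterministic sequence $i_n>i_0$, we have $S[i_n]=O_P(\min\{i_n,n\}^{-2/p})$. Moreover,*

$$\|\widehat h-h^\star\|=O_P\big(n^{-(\alpha+1)/M}\big).$$

*(b) (Optimality) Suppose that $M<2\alpha+2$. There are $t>0$ and points $h_n\to h^\star$ with the following property for large $n$. Every estimator based on all positions and readings has error at least $tn^{-(\alpha+1)/M}$, with probability at least $1/8$, for one of the two source locations $h^\star$ and $h_n$.*

*Proof.* *(a)* Put $m:=1+2/p$ and let $i\ge1$. If $b_k[i]>0$, then $v_k>\epsilon iy_k^{-q}>0$. Since $y_k\le C(1+v_k)s_k^{-\alpha}$, this forces $s_k^M\le C(1+v_k)^{q+1}/i$. In that case we also have

$$b_k[i]\le s_k-(A/y_k)^{1/\alpha}\le v_ks_k^{\alpha+1}/(\alpha A).$$

Integrating first over $r_k$ and then over $v_k$ gives

$$\mathbb E\beta[i]\le C\,\mathbb E\Big[v_1^2\big((1+|v_1|)^{q+1}/i\big)^m\Big]\le Ci^{-m}.\tag{18}$$

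Let $\Gamma:=m/c_1$, $\gamma:=\Gamma/i$, and $e:=\max\{1,\epsilon\Gamma\}$. Every node with $y_k\ge\gamma^{-1/q}$ has $e_k[i]\le e$. Consider the range

$$\max\{i_0,\Gamma e^q\}\le i\le n_1:=\lfloor\Gamma n/(C_0K)\rfloor.$$

On $\mathcal G$, inequality (4) applies in this range whenever $S[i]\ge e^2\gamma^{2/p}$. Otherwise we use the first claim of Lemma 2. In both cases,

$$S[i+1]\le(1-m/i)S[i]+C(i^{-m}+\beta[i]).$$

Since $i^m(1-m/i)\le(i-1)^m$, it follows that

$$i^mS[i+1]\le(i-1)^mS[i]+C(1+i^m\beta[i]).$$

The error at the start of the range is bounded. Summing and using (18), we obtain $\mathbb E(S[i]\mathbf 1_{\mathcal G})\le Ci^{-2/p}$ for $i_0<i\le n_1$.

For later times, Lemma 2 gives $\sup_{i\ge n_1}S[i]\le S[n_1]+C\sum_{j\ge n_1}\beta[j]$ on $\mathcal G$. By (18), the right side has expectation at most $C_Kn^{-2/p}$ on that event. Markov's inequality proves (a).

*(b)* We use Le Cam's standard two-point argument [12, Ch. 2]. Take $\|h_n\|=2tn^{-1/p}$. Condition on positions that satisfy Lemma 1(2), with $\eta=1/2$. The $j$th smallest distance then satisfies $s_{(j)}^M\ge c_Kj/n$, and $\|h_n\|\le s_{(1)}/2$ for large $n$. The Kullback–Leibler divergence between the two laws of the readings is at most

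$$C\|h_n\|^2\sum_ks_k^{-2\alpha-2}\le C_Kt^2\sum_{j\ge1}j^{-2/p}.$$

The series converges because $p<2$. For small $t$, Pinsker's inequality bounds the total variation distance by $1/2$. The two conditional probabilities of an error of at least $\|h_n\|/2$ then sum to at least $1/2$. Removing the conditioning leaves a sum of at least $1/4$. ∎

## 5. FINAL REMARKS

Under (A1)–(A4), we have characterized the common schedules that are consistent from every start, and we have shown that the linear schedule of [2] is critical in the plane. Replacing $\epsilon i$ by $\epsilon i/y_k$ requires no additional communication and attains the optimal order.

The results are asymptotic in $n$ and use the power law down to the closest sensor, so they describe networks whose spacing remains large compared with the physical source. Three questions remain open:

- What is the exact critical exponent on sparse networks?
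- Can the late start be removed from the general lower bounds for generic initial estimates?
- What are the rates on purely geometric graphs, whose spectral gap vanishes as $n$ grows?
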